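# A maximum principle for limiting subgradients, and the integer dimension count behind constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d<n$ be a nonnegative integer. If a closed set in $\mathbb R^n$ has zero $(d+1)$-dimensional Hausdorff measure, its limiting normal cones obey the same second-order maximum principle as subspaces of dimension $n-d$, although they may contain no line. This is a case of a theorem on subgradients of lower semicontinuous functions. From a uniform version we deduce that the standard constraint qualification, for arbitrary closed sets in finite dimensions, forces the classical count of codimensions with every Hausdorff dimension rounded down to an integer. For $2\le r\le n$, we also determine the infimum of the dimensions of closed sets having a limiting normal cone in which no $r$ vectors, not all zero, add up to zero. It is $n-\lfloor n/r\rfloor$.

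## 1. INTRODUCTION

In 1985, Rockafellar [14] gave a calculus of subgradients and normals that covers all lower semicontinuous functions and all closed sets in $\mathbb R^n$. Its sum rules, chain rules and multiplier rules rest on hypotheses of one type. For closed sets $C_1,\dots,C_r$ meeting at $\bar x$, the hypothesis is that normal vectors $y_i$ to $C_i$ at $\bar x$ satisfy

$$y_1+\dots+y_r=0\quad\text{only if}\quad y_1=\dots=y_r=0. \tag{1.1}$$

The normals in [14] are Clarke's, but the main tool there is the smaller, nonconvex cone of limiting proximal normals. With that cone, developed by Mordukhovich and Ioffe [9, 12], condition (1.1) has become the accepted notion of transversality for closed sets. It characterizes metric regularity of the intersection under translations, and it yields linear convergence of alternating projections [5, 10, 15].

For smooth manifolds, (1.1) says that the normal spaces are independent. The codimensions must then add up to at most $n$. This paper determines what becomes of that count for arbitrary closed sets.

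For semialgebraic sets one can argue by finding subspaces inside the normal cones; see [4] for dimension theory in that setting. In general such subspaces do not exist. For example, the limiting normals to the Sierpiński gasket, at points inside its outer triangle, lie on three rays no two of which are opposite.

The only general count known to us is the obvious one. Under (1.1) all small translates of the sets still meet, so the codimensions, measured by upper box dimension, add up to at most $n$. That count would allow two sets of dimension $1.6$ in $\mathbb R^3$ to be transversal. Fractional dimensions can indeed be pooled if one asks only that translates meet: the middle-thirds Cantor set meets all its small translates.

We show that under (1.1), with limiting normals, they can never be pooled:

$$\sum_{i=1}^r\bigl(n-\lfloor\dim C_i\rfloor\bigr)\le n, \tag{1.2}$$

where dim is Hausdorff dimension. In particular, two closed sets of zero area in $\mathbb R^3$ are never transversal. Theorem 5.1 proves the count for general constraint systems, with lower bounds on the size of the sets at all small scales.

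Behind (1.2) is a maximum principle for limiting subgradients, theorem 3.1. It extends Clarke's theorem on the irrelevance of null sets to Hausdorff measures of lower dimension and to non-Lipschitzian functions. Section 4 proves a uniform version for normal cones. Section 5 treats constraint qualifications and multipliers. Section 6 finds the exact dimension thresholds for the conditions that lie between "no opposite normals" and the pointedness used in [13, 14]. All spaces are finite-dimensional.

We now fix notation. The closed unit ball is $B$, and $B(x,t)=x+tB$. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. A vector $y$ is a *regular subgradient* at $x$ if

$$f(x+h)\ge f(x)+y\cdot h+o(|h|).$$

It is a *proximal subgradient* if the error term can be taken to be $-\tau|h|^2$ for some $\tau>0$.

As in [14], a hat marks limiting objects. Thus $\hat\partial f(\bar x)$ is the set of limits of proximal subgradients $y^\nu$ at points $x^\nu$ with

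$$x^\nu\to\bar x,\qquad f(x^\nu)\to f(\bar x). \tag{1.3}$$

The set $\hat\partial^\infty f(\bar x)$ consists of the limits of $t_\nu y^\nu$ with $t_\nu\downarrow0$; it is a closed cone containing $0$. Regular subgradients give the same limits [15, corollary 8.47]. For a closed set $C$ with indicator $\delta_C$, the *limiting normal cone* is $\hat N_C(x)=\hat\partial\delta_C(x)$. It has closed graph as a multifunction of $x$.

For any $Z\subset\mathbb R^n$, let $\hat\partial_Zf(\bar x)$ be the set of limits of regular subgradients at points $x^\nu\notin Z$ satisfying (1.3). This is a closed subset of $\hat\partial f(\bar x)$.

Hausdorff measure is denoted by $\mathcal H^k$. The content $\mathcal H^k_\infty(E)$ is the infimum of $\sum r_j^k$ over all countable covers of $E$ by open balls of radii $r_j$. Positive content implies positive measure. A *polytope* is the convex hull of a finite set. For a polytope $G$, we write $G^{(d)}$ for the union of its faces of dimension at most $d$, counting $G$ itself as a face.

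**Definition.** Let $c\ge0$ be an integer. A locally closed set $S\subset\mathbb R^n$ is a *saddle set of order $c$* if, whenever a $C^2$ function $\varphi$ has a local minimum relative to $S$ at $y\in S$, the Hessian $\nabla^2\varphi(y)$ has at least $c$ nonnegative eigenvalues.

Equivalently, the Hessian is positive semidefinite on some subspace of dimension $c$. Affine subspaces of dimension $c$ are the basic examples, and a nonempty saddle set has $c\le n$. The notion is a real counterpart of Słodkowski's local maximum sets [16]. It is related to the higher convexity of Gromov [7] and, for complements of amoebas, of Henriques [8].

## 2. TECHNICAL PRELIMINARIES

We need a test for saddle sets and some rules for operating on them.

**PROPOSITION 2.1.** Let $S$ and $S_0$ be closed subsets of $\mathbb R^n$, and let $0\le d<n$. Suppose every $n$-dimensional polytope $G$ satisfies

$$S\cap\operatorname{int}G\subset\operatorname{co}\bigl[(S_0\cap G)\cup(S\cap G^{(d)})\bigr]. \tag{2.1}$$

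Then the inclusion holds for every polytope $G$, with $S\cap G$ on the left. Moreover $S\setminus S_0$ is a saddle set of order $n-d$.

*Proof.* Let $G$ be any polytope and $y\in S\cap G$. Put $Q=[-1,1]^n$ and $G_\varepsilon=G+\varepsilon Q$, so that $y\in\operatorname{int}G_\varepsilon$. Each face of $G_\varepsilon$ is the sum of a face of $G$ and a face of $\varepsilon Q$. Hence $G_\varepsilon^{(d)}\subset G^{(d)}+\varepsilon Q$. Apply (2.1) to $G_\varepsilon$, express $y$ through $n+1$ points by Carathéodory's theorem, and let $\varepsilon\downarrow0$. This gives the first assertion.

Now let $\varphi$ have a local minimum on $S\setminus S_0$ at $y$. Suppose $\nabla^2\varphi(y)$ is negative definite on a subspace $V$ of dimension $d+1$. Take a $(d+1)$-dimensional cube $G\subset y+V$ centered at $y$. If $G$ is small, it misses $S_0$, the function $\varphi$ is strictly concave on it, and $\varphi\ge\varphi(y)$ on $S\cap G$. By the first assertion, $y$ is a convex combination $\sum\lambda_jy_j$ of points of $S$ on the relative boundary of $G$. Then

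$$\varphi(y)>\sum\lambda_j\varphi(y_j)\ge\varphi(y),$$

which is absurd. So the Hessian has at most $d$ negative eigenvalues. ∎

The next fact has a complex analogue in [16].

**PROPOSITION 2.2.** If $S_i\subset\mathbb R^{m_i}$ is a saddle set of order $c_i$ for $i=1,\dots,r$, then $S_1\times\dots\times S_r$ is a saddle set of order $c_1+\dots+c_r$.

*Proof.* Let $\varphi$ have a local minimum on the product, with Hessian $H$ there. We use the theorem on sums [3, theorem 3.2], applied to the zero functions on the locally compact sets $S_i$. For each $\varepsilon>0$ it furnishes symmetric matrices $X_i$ with

$$\operatorname{diag}(X_1,\dots,X_r)\le H+\varepsilon H^2. \tag{2.2}$$

Each $X_i$ is a limit of symmetric matrices $X$ for which there are $y\in S_i$ and a vector $g$ with

$$0\le g\cdot h+\tfrac12h\cdot Xh+o(|h|^2)\quad\text{as }h\to0,\ y+h\in S_i.$$

For such an $X$ and any $\delta>0$, the quadratic function with gradient $g$ at $y$ and Hessian $X+\delta I$ has a local minimum on $S_i$ at $y$. Letting $\delta\downarrow0$, we see that $X$ has at least $c_i$ nonnegative eigenvalues. So does $X_i$. By (2.2), the matrix $H+\varepsilon H^2$ has at least $\sum c_i$ nonnegative eigenvalues. Let $\varepsilon\downarrow0$. ∎

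**PROPOSITION 2.3.** Let $S\subset\mathbb R^n$ be a nonempty closed saddle set of order $c$.

(a) If $c\ge1$, then $S$ is unbounded. If $c=n$, then $S=\mathbb R^n$.

(b) If $V$ is an affine subspace of codimension $q\le c$, then $S\cap V$ is a saddle set of order $c-q$.

(c) Let $A:\mathbb R^n\to\mathbb R^m$ be linear, and suppose $S\cap A^{-1}(U)$ is bounded for every bounded $U$. Then $AS$ is a closed saddle set of order $c$. In particular $c\le m$.

(d) If $S^\nu$ are closed saddle sets of order $c$, so is the set of all cluster points of sequences $y^\nu\in S^\nu$.

*Proof.* (a) If $S$ were bounded, $-|y|^2$ would attain a minimum on it, and its Hessian is negative definite. If $z\notin S$, then $\log|y-z|$ attains a minimum on $S$, and its second derivative in the radial direction is negative.

In the other cases, let $\varphi$ have a local minimum at a point $w$ of the set in question. Adding $|\cdot-w|^4$ leaves the Hessian at $w$ unchanged. We may therefore assume that $w$ is the only minimizer on that set within a closed ball $U$ centered at $w$.

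(b) Minimizers $y^\nu$ of $\varphi+\nu\operatorname{dist}(\cdot,V)^2$ over $S\cap U$ converge to $w$. For large $\nu$, the Hessian of this function at $y^\nu$ is positive semidefinite on a subspace of dimension $c$. Intersect that subspace with the one parallel to $V$. We find that $\nabla^2\varphi(y^\nu)$ has at least $c-q$ nonnegative eigenvalues, and this passes to the limit.

(c) The boundedness assumption makes $AS$ closed. Let $y_\varepsilon$ minimize $\varphi(Ay)-\varepsilon|y|^2$ over the compact set $S\cap A^{-1}(U)$. Then $Ay_\varepsilon\to w$ as $\varepsilon\downarrow0$. For small $\varepsilon$ there is thus a subspace $W$ of dimension $c$ such that

$$Ah\cdot\nabla^2\varphi(Ay_\varepsilon)Ah\ge2\varepsilon|h|^2\quad\text{for }h\in W.$$

It follows that $A$ is injective on $W$ and that $\nabla^2\varphi(Ay_\varepsilon)$ is positive definite on $AW$. Let $\varepsilon\downarrow0$.

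(d) Pass to a subsequence along which $\operatorname{dist}(w,S^\nu)\to0$. Minimizers of $\varphi$ over $S^\nu\cap U$ then converge to $w$, and the eigenvalue condition passes to the limit. ∎

## 3. BASIC THEOREM ON LIMITING SUBGRADIENTS

The proof of the next result applies infimal convolution, as in [14, section 6], to the support function of a polytope. The faces of the polytope convert smallness of a set into information about subgradients.

**THEOREM 3.1.** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar x$. Let $d$ be an integer with $0\le d<n$, and let $\mathcal H^{d+1}(Z)=0$. Then every polytope $G$ satisfies

$$\hat\partial f(\bar x)\cap G\subset\operatorname{co}\bigl[(\hat\partial_Zf(\bar x)\cap G)\cup(\hat\partial f(\bar x)\cap G^{(d)})\bigr]. \tag{3.1}$$

The set $\hat\partial f(\bar x)\setminus\hat\partial_Zf(\bar x)$ is a saddle set of order $n-d$.

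*Proof.* Write $T(\bar x)$ for the set in brackets. By proposition 2.1, it is enough to show that $\bar y\in\operatorname{co}T(\bar x)$ when $\bar y\in\hat\partial f(\bar x)\cap\operatorname{int}G$.

The sets $T(x)$ lie in $G$. Under (1.3), every cluster point of a sequence of elements of $T(x^\nu)$ belongs to $T(\bar x)$, by a diagonal argument. Carathéodory's theorem therefore reduces the matter to the case where $\bar y$ is a proximal subgradient. After translations and subtraction of an affine function, we have $\bar x=0$, $f(0)=0$ and $\bar y=0$.

Let $\sigma(w)=\max_{y\in G}y\cdot w$. Choose positive $\delta,L,\tau,\rho$ with $\tau\rho\le\delta$ such that

$$2\delta|w|\le\sigma(w)\le L|w|\ \text{ for all }w,\qquad f(x)\ge-\tau|x|^2\ \text{ for }|x|\le\rho.$$

Define the Lipschitzian function

$$p(u)=\min_{|x|\le\rho}\{f(x)+\sigma(u-x)\}.$$

Comparing a minimizer $x$ with the point $0$ gives $-\delta|x|+2\delta(|x|-|u|)\le L|u|$. Therefore

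$$|x|\le(2+L/\delta)|u|,\qquad-\tau|x|^2\le f(x)\le p(u)\le L|u|. \tag{3.2}$$

In particular $p(0)=0$, and $0$ is a proximal subgradient of $p$ at $0$.

Suppose $p$ is differentiable at a point $u$ near $0$. Put $y=\nabla p(u)$ and let $x$ be a minimizer. By (3.2) we have $|x|<\rho$. For small $h$, both

$$f(x+h)-f(x)\qquad\text{and}\qquad\sigma(u-x+h)-\sigma(u-x)$$

are at least $p(u+h)-p(u)$. Hence $y$ is a regular subgradient of $f$ at $x$. It is also a subgradient of the convex function $\sigma$ at $u-x$, so it lies in the face $\Phi$ of $G$ on which the inner product with $u-x$ is maximal.

Let $V_\Phi$ be the linear subspace parallel to $\Phi$. Then $u-x\in V_\Phi^\perp$. If $x\in Z$ and $\dim\Phi>d$, the point $u$ thus belongs to

$$\Omega=\bigcup_{\dim\Phi>d}(Z+V_\Phi^\perp).$$

For each face in this finite union, the orthogonal projection of $Z$ on $V_\Phi$ is Lebesgue null in $V_\Phi$, because $\mathcal H^{d+1}(Z)=0$. So $\Omega$ is null in $\mathbb R^n$. For $u\notin\Omega$, either $x\notin Z$ or $y\in G^{(d)}$.

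By (3.2), $x\to0$ and $f(x)\to0$ as $u\to0$. Consequently every limit of gradients $\nabla p(u^\nu)$ with $u^\nu\to0$ and $u^\nu\notin\Omega$ belongs to $T(0)$. By [2, theorem 2.5.1], Clarke's subgradient set of $p$ at $0$ is the convex hull of these limits, whatever the null set $\Omega$. That set contains the proximal subgradient $0$. Thus $0\in\operatorname{co}T(0)$. ∎

**COROLLARY 3.1.1.** With $f$, $\bar x$ and $d$ as above, suppose the effective domain of $f$ is $\mathcal H^{d+1}$-null near $\bar x$. Then $\hat\partial f(\bar x)$ and $\hat\partial^\infty f(\bar x)$ are saddle sets of order $n-d$. In particular, if a closed set $C$ is $\mathcal H^{d+1}$-null near $\bar x\in C$, then $\hat N_C(\bar x)$ is a saddle set of order $n-d$, and every polytope $G$ satisfies

$$\hat N_C(\bar x)\cap G\subset\operatorname{co}\bigl[\hat N_C(\bar x)\cap G^{(d)}\bigr]. \tag{3.3}$$

*Proof.* Let $Z$ be the part of the domain in a small open neighborhood of $\bar x$. Then $\hat\partial_Zf(x)$ is empty for $x\in Z$, so $\hat\partial f(x)$ has order $n-d$ for all such $x$. Taking $f=\delta_C$ gives the assertions about $C$.

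Let $y\in\hat\partial^\infty f(\bar x)$, with $x^\nu$ and $t_\nu$ as in the definition. The set of cluster points of sequences from $t_\nu\hat\partial f(x^\nu)$ contains $y$ and lies in $\hat\partial^\infty f(\bar x)$. It has order $n-d$ by proposition 2.3(d). A local minimum at $y$ relative to $\hat\partial^\infty f(\bar x)$ is also one relative to this subset, so the eigenvalue condition holds at $y$. ∎

**COROLLARY 3.1.2.** Let $f$ be locally Lipschitzian on an open subset of $\mathbb R^n$, let $1\le k\le n$, and let $\mathcal H^k(Z)=0$. Let $H$ be a $C^2$ function on $\mathbb R^n$ whose Hessian has at least $k$ positive eigenvalues wherever $H>0$. If $H(y)\le0$ for all regular subgradients $y$ at points outside $Z$, then $H\le0$ on $\hat\partial f(x)$ for every $x$.

*Proof.* The set $\hat\partial f(x)$ is compact, and $H\le0$ on $\hat\partial_Zf(x)$. A positive maximum of $H$ would be attained on the difference of these sets, which has order $n-k+1$. There $\nabla^2H$ would have at least $n-k+1$ nonpositive eigenvalues, contrary to assumption. ∎

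*Remark 3.1.* For convex $H$, the irrelevance of Lebesgue null sets is familiar in Hamilton–Jacobi theory; cf. [1]. Corollary 3.1.2 is a version for partially convex $H$. For $k<n$, null measure cannot be relaxed to locally finite measure. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, and take $f(x)=|x''|$, $Z=\mathbb R^k\times\{0\}$ and $H(y)=1+|y'|^2-|y''|^2$.

## 4. UNIFORM RESULT FOR NORMAL CONES

Corollary 3.1.1 concerns sets of measure zero. We now treat sets that are merely thin at one scale; these may be polyhedra or smooth bodies.

For a closed cone $K\subset\mathbb R^n$ containing $0$, let $c(K)$ be the greatest order of a nonempty closed saddle set contained in $K$.

**THEOREM 4.1.** Let $K$ be such a cone, and put $k=n-c(K)$. There is $\gamma>0$, depending only on $K$, such that

$$\mathcal H^k_\infty(E\cap B(x,t))\ge\gamma t^k$$

whenever $E$ is closed, $x\in E$, $t>0$ and

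$$\hat N_E(x')\subset K\quad\text{for all }x'\in E\cap B(x,t). \tag{4.1}$$

*Proof.* If $k=0$, take $\gamma=1$. Suppose that $k\ge1$ and that no $\gamma$ works. We shall find in $K$ a nonempty closed saddle set of order $n-k+1=c(K)+1$, which is impossible.

*Step 1: the candidate set.* Call a triple $(E,x,t)$ as in the statement *$\varepsilon$-thin* if it satisfies (4.1) and $\mathcal H^k_\infty(E\cap B(x,t))<\varepsilon t^k$. Translations and dilations preserve this property. Let $K_\varepsilon$ be the set of vectors $y$ for which some $\varepsilon$-thin triple satisfies

$$y\cdot(x'-x)\le\varepsilon t\quad\text{for all }x'\in E\cap B(x,t).$$

These sets decrease as $\varepsilon\downarrow0$, and by our supposition they contain $0$. Since $K_\varepsilon+\varepsilon B\subset K_{2\varepsilon}$, the set

$$K^*=\bigcap_{\varepsilon>0}K_\varepsilon=\bigcap_{\varepsilon>0}\operatorname{cl}K_\varepsilon$$

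is nonempty and closed.

We have $K^*\subset K$. Indeed, let $y\in K_\varepsilon$ with $\varepsilon<1$, and normalize its triple to $(E,0,1)$. A maximizer $z$ of $y\cdot z-\sqrt\varepsilon|z|^2$ over $E\cap B$ satisfies $\sqrt\varepsilon|z|^2\le\varepsilon$, so $|z|<1$. Then $y-2\sqrt\varepsilon z$ is a proximal normal to $E$ at $z$. Hence $\operatorname{dist}(y,K)\le2\sqrt\varepsilon$.

It remains to verify (2.1) with $S=K^*$, $S_0=\emptyset$ and $d=k-1$. Suppose some $\bar y\in K^*\cap\operatorname{int}G$ lies outside $\operatorname{co}(K^*\cap G^{(d)})$. Choose a unit vector $e$ and a number $\beta<e\cdot\bar y$ such that $e\cdot y<\beta$ on $K^*\cap G^{(d)}$. By compactness there is $\varepsilon_0\in(0,1)$ with

$$e\cdot y\le\beta\quad\text{for all }y\in K_{\varepsilon_0}\cap G^{(d)}. \tag{4.2}$$

Let $\sigma$ be the support function of $G$. Let $\Sigma$ be the union of the subspaces $V_\Phi^\perp$ over the faces $\Phi$ of dimension at least $k$. At points outside $\Sigma$, all subgradients of $\sigma$ lie in $G^{(d)}$.

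Fix $L\ge1$ with $G\subset LB$, and $\eta\in(0,\varepsilon_0/2]$ with $\beta+\eta<e\cdot\bar y$. Put

$$s=\frac{\eta}{12L},\qquad\Lambda=\frac{L^2}{\eta s},\qquad\rho=\frac\eta\Lambda,\qquad\theta=\varepsilon_0\rho^k.$$

*Step 2: an estimate at one scale.* Suppose that $(E,x,t)$ is $\theta$-thin, that $x$ minimizes $\sigma(u-\cdot)$ over $E\cap B(x,t)$, and that $\operatorname{dist}(u-x,\Sigma)\ge t$. We claim that

$$\min_{z\in E\cap B(x,t)}\sigma(u+ste-z)\le\sigma(u-x)+(\beta+\eta)st. \tag{4.3}$$

Normalize to $x=0$ and $t=1$. Define

$$q(v)=\min_{z\in E\cap B}\{\sigma(u+v-z)+\eta|z|\}-\sigma(u),$$

$$\tilde q(v)=\min_w\{q(w)+\Lambda|v-w|^2\}.$$

Both functions have Lipschitz constant $L$. Moreover $q(0)=0$ and $q-\eta s\le\tilde q\le q$.

Let $\tilde q$ be differentiable at $v$, where $|v|<2s$, and put $y=\nabla\tilde q(v)$. A minimizer $w$ for $\tilde q(v)$ satisfies $|v-w|\le L/\Lambda\le s$ and $y=2\Lambda(v-w)$. Its minimality gives

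$$q(w+h)-q(w)\ge y\cdot h-\Lambda|h|^2\quad\text{for all }h. \tag{4.4}$$

Let $z$ be a minimizer for $q(w)$. Since $\sigma(u-z)\ge\sigma(u)$, comparison with the point $0$ yields

$$\eta|z|\le2L|w|\le6Ls=\eta/2.$$

Thus $|z|\le1/2$ and $|w-z|<1$, so $u+w-z\notin\Sigma$. By (4.4), $y$ is a subgradient of $\sigma$ at $u+w-z$. Hence $y\in G^{(d)}$.

If $z+h\in E\cap B$, then $q(w+h)\le q(w)+\eta|h|$. Since $\rho\le1/2$, (4.4) now gives

$$y\cdot h\le\eta|h|+\Lambda|h|^2\le\varepsilon_0\rho\quad\text{whenever }z+h\in E\cap B(z,\rho).$$

The triple $(E,z,\rho)$ is $\varepsilon_0$-thin by the choice of $\theta$. Therefore $y\in K_{\varepsilon_0}$, and $e\cdot y\le\beta$ by (4.2).

This holds for almost every $v$ with $|v|<2s$. So $\tilde q(se)\le\tilde q(0)+\beta s\le\beta s$. Then $q(se)\le(\beta+\eta)s$, which proves (4.3).

*Step 3: choice of scales.* Let $\varepsilon>0$ be small. Since $\bar y\in K_\varepsilon$, there is an $\varepsilon$-thin triple $(E,0,1)$ with $\bar y\cdot x\le\varepsilon$ on $E\cap B$. Cover $E\cap B$ by finitely many open balls with centers $z_j$ and radii $r_j$, where $\sum r_j^k<\varepsilon$. Let $\mu$ be the measure that puts mass $r_j^k$ at each $z_j$. Set $\theta_1=2^{-k}\theta$ and $\varepsilon'=(\varepsilon/\theta_1)^{1/k}$. We may assume $\varepsilon'\le1/2$.

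For $x\in E\cap\frac12B$, let $t(x)$ be the greatest $t$ such that $\mu(B(x,t))\ge\theta_1t^k$. Then

$$0<\min_jr_j\le t(x)\le\varepsilon'.$$

If the $j$th ball meets $B(x,t(x))$, then $r_j\le t(x)$. Otherwise $\mu(B(x,2r_j))\ge r_j^k\ge\theta_1(2r_j)^k$, against maximality. Hence

$$\mathcal H^k_\infty\bigl(E\cap B(x,t(x))\bigr)\le\mu\bigl(B(x,2t(x))\bigr)<\theta\,t(x)^k,$$

and $(E,x,t(x))$ is $\theta$-thin.

Vitali's covering lemma selects from the balls $B(x,t(x))$ a disjoint family $B(x_i,t_i)$ whose fivefold enlargements cover them all. Disjointness gives $\sum t_i^k\le\varepsilon/\theta_1$. Consider the open set

$$W=\bigcup_i\{u:\operatorname{dist}(u-x_i,\Sigma)<6t_i\}.$$

If $u\notin W$, then $\operatorname{dist}(u-x,\Sigma)\ge t(x)$ for every $x\in E\cap\frac12B$. Since $\Sigma$ is a finite union of subspaces of codimension at least $k$,

$$\operatorname{vol}(W\cap B)=O(\varepsilon), \tag{4.5}$$

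with a constant independent of $E$.

*Step 4: passage along a segment.* Let $p(u)=\min_{x\in E\cap B}\sigma(u-x)$. Fix $\delta>0$ with $\bar y+\delta B\subset G$. Any minimizer $x$ satisfies

$$\bar y\cdot u-\varepsilon+\delta|u-x|\le p(u)\le L|u|. \tag{4.6}$$

So there is $a\in(0,1/2)$, independent of $E$ and of small $\varepsilon$, such that $|u|\le2a$ forces $|x|\le1/2$. If also $u\notin W$, steps 2 and 3 give

$$p(u+st(x)e)\le p(u)+(\beta+\eta)st(x). \tag{4.7}$$

Fix $b\in(0,a)$. By Fubini's theorem there is $u_0\in bB$ for which the set $\{\tau\in[0,a]:u_0+\tau e\in W\}$ has length

$$\ell\le a\,\operatorname{vol}(W\cap B)/\operatorname{vol}(bB).$$

The function $\pi(\tau)=p(u_0+\tau e)-(\beta+\eta)\tau$ has Lipschitz constant $L'=L+|\beta+\eta|$. Starting from $\tau=0$, advance continuously while $u_0+\tau e\in W$. At a point outside $W$, take the step provided by (4.7), which does not increase $\pi$. Stop as soon as $\tau\ge a$. The steps have lengths between $s\min_jr_j$ and $\varepsilon'$, so there are finitely many. We obtain

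$$\pi(a)-\pi(0)\le L'(\ell+\varepsilon').$$

On the other hand, (4.6) gives

$$\pi(a)-\pi(0)\ge a(e\cdot\bar y-\beta-\eta)-\varepsilon-2Lb.$$

Let $\varepsilon\downarrow0$, using (4.5), and then let $b\downarrow0$. The result is $e\cdot\bar y\le\beta+\eta$, contrary to the choice of $\eta$. This verifies (2.1) and completes the proof. ∎

## 5. CONSTRAINT QUALIFICATIONS AND LAGRANGE MULTIPLIERS

Consider constraints on $x\in\mathbb R^n$ of the form

$$F_i(x)\in C_i,\qquad i=1,\dots,r,$$

where $C_i\subset\mathbb R^{m_i}$ is closed and $F_i$ is continuously differentiable. At a feasible point $\bar x$, put $\bar z_i=F_i(\bar x)$ and $A_i=\nabla F_i(\bar x)$. The constraint qualification is

$$y_i\in\hat N_{C_i}(\bar z_i),\quad\sum_{i=1}^ry_iA_i=0\quad\Longrightarrow\quad y_1=\dots=y_r=0. \tag{5.1}$$

Only the matrices $A_i$ enter the results below. They therefore apply also to locally Lipschitzian mappings under the hypothesis of [14, corollary 7.1.1], which implies (5.1) for every matrix in the generalized Jacobian.

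**THEOREM 5.1.** Let $C_i\subset\mathbb R^{m_i}$ be closed, let $\bar z_i\in C_i$, and let $A_i$ be $m_i\times n$ matrices satisfying (5.1). Then there are integers $k_i\in[0,m_i]$ and numbers $\gamma,t_0>0$ such that

$$\sum_{i=1}^r(m_i-k_i)\le n \tag{5.2}$$

and

$$\mathcal H^{k_i}_\infty(C_i\cap B(z,t))\ge\gamma t^{k_i}\quad\text{for }z\in C_i\cap B(\bar z_i,t_0),\ 0<t\le t_0. \tag{5.3}$$

If $\|A_i\|\le1$ and $\kappa>0$ satisfies

$$\Bigl|\sum y_iA_i\Bigr|\ge\kappa\sum|y_i|\quad\text{for all }y_i\in\hat N_{C_i}(\bar z_i), \tag{5.4}$$

then $\gamma$ can be chosen to depend only on $\kappa$ and the $m_i$.

*Proof.* After a common rescaling we have $\|A_i\|\le1$. Compactness and (5.1) then give (5.4) for some $\kappa>0$.

Cover the unit sphere of $\mathbb R^{m_i}$ by finitely many closed subsets of diameter at most $\kappa/2$, in a way depending only on $\kappa$ and $m_i$. Let $K_i$ consist of $0$ and the rays through those pieces that meet $\hat N_{C_i}(\bar z_i)$. The remaining pieces form a compact set that misses this normal cone. Since $\hat N_{C_i}$ has closed graph, there is $t_0>0$ with

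$$\hat N_{C_i}(z)\subset K_i\quad\text{for }z\in C_i\cap B(\bar z_i,2t_0).$$

Theorem 4.1 yields (5.3) with $k_i=m_i-c(K_i)$. Only finitely many cones $K_i$ can arise from the covers, so $\gamma$ depends only on $\kappa$ and the $m_i$.

Each $y_i\in K_i$ lies within $\kappa|y_i|/2$ of a vector of the same length in $\hat N_{C_i}(\bar z_i)$. Hence (5.4) holds on $K_1\times\dots\times K_r$ with $\kappa/2$ in place of $\kappa$. Choose nonempty closed saddle sets $S_i\subset K_i$ of orders $c(K_i)$. By proposition 2.2, their product has order $\sum c(K_i)$. Proposition 2.3(c) applies to this product and the mapping $y\mapsto\sum y_iA_i$. It gives $\sum c(K_i)\le n$, which is (5.2). ∎

**COROLLARY 5.1.1.** If closed sets $C_1,\dots,C_r\subset\mathbb R^n$ satisfy (1.1) for their limiting normal cones at a common point, then (1.2) holds. Two closed $\mathcal H^2$-null sets in $\mathbb R^3$ cannot satisfy (1.1) at any common point.

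*Proof.* Take $A_i=I$. By (5.3), $\mathcal H^{k_i}(C_i)>0$, so $k_i\le\lfloor\dim C_i\rfloor$. In the second assertion we would have $k_1,k_2\le1$, contradicting (5.2). ∎

*Remark 5.1.* Inequality (5.2) cannot be improved. Any integers satisfying it are realized by subspaces $C_i$ of dimensions $k_i$ and suitable matrices $A_i$.

The count also governs the multipliers. For an objective with gradient $g$ at $\bar x$, the set of multiplier vectors is

$$M(g)=\Bigl\{(y_1,\dots,y_r):y_i\in\hat N_{C_i}(\bar z_i),\ g+\sum y_iA_i=0\Bigr\}.$$

**THEOREM 5.2.** Let $C_i\subset\mathbb R^{m_i}$ be closed and $\mathcal H^{d_i+1}$-null near $\bar z_i\in C_i$, where $d_i\in[0,m_i]$ is an integer. Let $A_i$ be any $m_i\times n$ matrices, and put $q=\sum(m_i-d_i)-n$.

(a) If $q\ge1$, every nonempty $M(g)$ is an unbounded saddle set of order $q$.

(b) If $q=0$, then either (5.1) fails or $M(g)\ne\emptyset$ for every $g\in\mathbb R^n$.

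*Proof.* By corollary 3.1.1 and proposition 2.2, the product of the normal cones is a closed saddle set of order $n+q$. (A factor with $d_i=m_i$ has order $0$ trivially.)

A nonempty $M(g)$ is the section of this product by an affine subspace of codimension at most $n$. Thus (a) follows from proposition 2.3(b) and (a).

If $q=0$ and (5.1) holds, proposition 2.3(c) shows that the image of the product under $y\mapsto\sum y_iA_i$ is a closed saddle set of order $n$. By proposition 2.3(a), it is all of $\mathbb R^n$. ∎

*Remark 5.2.* The sum rule [14, theorem 8.1] is subject to the same count. Suppose the lower semicontinuous functions $f_i$ are finite at $\bar x$ and have $\mathcal H^{d_i+1}$-null domains near $\b x$, with integers $d_i\in[0,n]$. If the cones $\hat\partial^\infty f_i(\bar x)$ satisfy (1.1), then $\sum(n-d_i)\le n$. This follows from corollary 3.1.1 and propositions 2.2 and 2.3(c).

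## 6. POINTEDNESS AND OTHER CONSEQUENCES FOR NORMAL CONES

Call a cone *$r$-pointed* if $r$ of its elements can add up to zero only when all of them vanish. The pointed cones of [14] are those that are $r$-pointed for every $r$. By Carathéodory's theorem it suffices to check $r=n+1$.

When $\hat N_C(\bar x)$ is pointed at a boundary point, $C$ is locally the epigraph of a Lipschitzian function in suitable coordinates [13, 15]. Under the weaker conditions $C$ can be fractal, and the next theorem says how thin it can be.

**THEOREM 6.1.** Let $2\le r\le n$ and $k=n-\lfloor n/r\rfloor$.

(a) If $C\subset\mathbb R^n$ is closed and $\hat N_C(\bar x)$ is $r$-pointed at some $\bar x\in C$, there is $\gamma>0$ such that $\mathcal H^k_\infty(C\cap B(x,t))\ge\gamma t^k$ for all $x\in C$ near $\bar x$ and all small $t>0$.

(b) For every $\varepsilon>0$ there is a nonempty closed set $C\subset\mathbb R^n$ with $\dim C\le k+\varepsilon$ whose limiting normal cones all lie in one $r$-pointed cone.

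*Proof.* (a) Apply theorem 5.1 to $r$ copies of $C$, with $A_i=I$. By (5.2), some $k_i$ is at least $k$. We may assume $\gamma\le1$. A cover with $\sum(r_j/t)^k<\gamma$ would have all $r_j<t$. It would then satisfy $\sum(r_j/t)^{k_i}<\gamma$, contradicting (5.3).

(b) We first work in $\mathbb R^r$. There is a constant $b$, depending only on $r$, such that the boundary of a convex body in the unit cube meets at most $b\,2^{l(r-1)}$ closed dyadic cubes of side $2^{-l}$, for each $l\ge0$. Indeed, that boundary is the image of the boundary of the cube under the nonexpansive nearest point mapping.

Given $\alpha>0$, choose an integer $l_0\ge2$ such that

$$2^rb\,2^{-l_0\alpha}\le1-2^{-\alpha}. \tag{6.1}$$

By slightly tilting the facets of a cube, choose an open convex polytope $Q$ with

$$[2^{-l_0},1-2^{-l_0}]^r\subset Q\subset(0,1)^r$$

such that any $r$ of its inner facet normals are linearly independent. The union $Y$ of the closed rays through these normals is $r$-pointed.

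For an open dyadic cube $I$, let $Q_I\subset I$ be the corresponding homothetic copy of $Q$. At level $0$, select all unit lattice cubes. At level $j\ge1$, select every open dyadic cube of side $2^{-j}$ that misses all $Q_J$ with $J$ selected earlier. Call the sets $Q_I$ with $I$ selected the *holes*. They are open and pairwise disjoint. Their union has a closed, periodic complement $E$ containing $0$.

A nonzero proximal normal to $E$ at $x$ points toward the center of an open ball that misses $E$ and has $x$ on its boundary. Being connected, this ball lies in one hole, and it touches a facet of that hole at $x$. Hence $\hat N_E(x)\subset Y$ for all $x\in E$.

Let $a_j$ be the number of selected cubes of level $j$ in the unit cube, so $a_0=1$. Note that every dyadic cube of level $j$ meets a hole of level at most $j$.

Suppose $I$ is selected at level $j\ge1$. Its parent meets a hole $Q_J$ of some level $i\le j-1$, and so lies in $J$. Since $I$ misses $Q_J$, the parent meets the boundary of $Q_J$. Also $j-i\ge l_0$, for otherwise the center of $I$ would lie in $Q_J$. Therefore

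$$a_j\le2^rb\sum_{0\le i\le j-l_0}a_i\,2^{(j-i)(r-1)}.$$

By (6.1) and induction, $a_j\le2^{j(r-1+\alpha)}$.

A closed dyadic cube of level $j$ in $[0,1]^r$ that meets $E$ also meets the boundary of a hole in the unit cube of level at most $j$. The number of such cubes is at most

$$b\sum_{i\le j}a_i\,2^{(j-i)(r-1)}=O\bigl(2^{j(r-1+\alpha)}\bigr).$$

Now put $q=\lfloor n/r\rfloor$ and $C=E^q\times\mathbb R^{n-qr}$. The limiting normals to $C$ lie in the $r$-pointed cone $Y^q\times\{0\}$. The covering estimate gives $\dim C\le n-q+q\alpha$. Take $\alpha=\varepsilon/q$. ∎

*Remark 6.1.* Planar packings and the dimensions of their residual sets were studied by Eggleston [6] and by Maio and Ntalampekos [11]. The latter construct convex packings with residual sets of dimension one. What is needed here is a finite set of normal directions in general position, in any number of variables. The examples in (b) also show that the saddle sets of corollary 3.1.1 can have arbitrarily high order and yet contain no line.

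We end with two restrictions on the shape of limiting normal cones.

**THEOREM 6.2.** Let $n\ge2$, let $C\subset\mathbb R^n$ be closed, and let $K=\hat N_C(\bar x)$, where $\bar x\in C$.

(a) If $C$ is $\mathcal H^2$-null near $\bar x$, every connected component of $\mathbb R^n\setminus K$ is convex.

(b) If $C$ is $\mathcal H^{d+1}$-null near $\bar x$ for an integer $d$ with $0\le d<n/2$, then $K$ contains a line and $K\setminus\{0\}$ is connected.

*Proof.* (a) The components are open, hence polygonally connected. It suffices to show that if the segments $[v,a]$ and $[v,b]$ miss $K$, so does $[a,b]$. This is clear for collinear points. Otherwise prolong the two segments slightly to $[v,a']$ and $[v,b']$, still missing $K$. Apply (3.3) with $d=1$ to the triangle $G$ with vertices $v,a',b'$. It gives $K\cap G\subset[a',b']$, and this edge is disjoint from $[a,b]$.

(b) By corollary 3.1.1, $K$ has order $c=n-d$, where $2c>n$. Theorem 5.2(a), applied to two copies of $C$ with $A_i=I$ and $g=0$, gives a nonzero $y$ with $\pm y\in K$.

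Suppose $K\setminus\{0\}$ splits into disjoint nonempty relatively open sets $K'$ and $K''$. Both are unions of rays, and both are saddle sets of order $c\ge2$. Neither is then a single ray, so we can choose linearly independent vectors, one in each. A linear change of coordinates preserves saddle sets, and allows us to assume that these two vectors have positive inner product.

The maximum $\kappa$ of $y'\cdot y''$ over unit vectors $y'\in K'$ and $y''\in K''$ now lies in $(0,1)$. The function

$$\varphi(y',y'')=\kappa(|y'|^2+|y''|^2)-2\,y'\cdot y''$$

is nonnegative on $K'\times K''$ and vanishes at a maximizing pair. By proposition 2.2, its Hessian has at least $2c>n$ nonnegative eigenvalues. But the Hessian is negative definite on the $n$-dimensional diagonal of $\mathbb R^n\times\mathbb R^n$. This contradiction finishes the proof. ∎
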